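# A √n Threshold for System-Independent Guarantees When Combining a Model-based Controller with ML Advice in LTI Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The λ-CLEAC algorithm of Shen, Wierman and Qu combines a machine-learned controller with a model-based one. Its state bound and its regret per unit of stability violation both grow with the open-loop gain of the system. We determine how far this dependence can be removed.

We consider known linear time-invariant (LTI) systems with $n$ states, Euclidean norms and Lipschitz costs. Both controllers have bounded inputs, and the model-based one keeps the state bounded. The combined controller must keep states and inputs within $K$ times their nominal limits. Let $\Gamma^*(n,K)$ be the least regret, per unit by which the advice exceeds the state limit, that is attainable on all such systems. An additive constant depending on the system but not on the horizon is allowed. For $1000\le K\le\sqrt n/80$ we prove

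$$c\max\Big\{\frac n{K^2},\frac{\sqrt n}{K}\log n\Big\}\le\log\Gamma^*(n,K)\le C\,\frac n{K^2}\log K .$$

Thus $\Gamma^*=2^{\Theta(n)}$ for each fixed $K\ge1000$, and $\Gamma^*$ is polynomial in $n$ exactly when $K=\Omega(\sqrt n)$. The lower bound holds for stable systems even if the future is known. The upper bound is attained by a causal algorithm, which needs neither stability nor controllability but is not claimed to be efficient. For time-varying systems no such guarantee exists, even with one state.

**Keywords:** Learning-augmented control, lower bounds, stability, power sums

## 1. Introduction

Learning-augmented control tries to obtain the performance of a machine-learned controller together with the guarantees of a model-based one. Shen et al. (2024) do this by mixing the two controllers in the Disturbance Response Control (DRC) parameterization of Simchowitz et al. (2020). The user chooses a threshold $R$, and their algorithm λ-CLEAC trusts the advice less whenever the advice's own trajectory leaves the ball of radius $R$.

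Suppose that $\|A^t\|\le C_A\rho^t$ and that both controllers use inputs of norm at most $U$. Their Theorems 7 and 9 state that

$$\|x_t\|\le R+\frac{2\Delta}{1+\rho},\qquad \mathsf{Regret}\le\mathsf{Regret}(\mathrm{ml})+4C_L\Delta\sum_{t\le T}\mathrm{SV}_t,\qquad \Delta:=\frac{C_AU\|B\|}{1-\rho}.\tag{1}$$

Here $C_L$ bounds the cost gradients, and $\mathrm{SV}_t\in[0,1]$ measures the advice's violation of the threshold.

The gain $\Delta$ can be arbitrarily large compared with $R$. Moreover, any inputs of norm at most $U$, including the unmodified advice, keep the state within $2\Delta$ of the model-based trajectory. It would be more useful to have a state bound proportional to the chosen threshold, with a regret bound that does not deteriorate on slow or ill-conditioned systems. We therefore ask: *If the state must stay within $K$ times the threshold, how much regret per unit of violation is unavoidable, uniformly over all systems with $n$ states?*

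**Contributions.** We answer this question for known LTI systems with Euclidean norms and Lipschitz costs, under the assumptions that Shen et al. (2024) place on the two controllers. Inputs may be as large as $KU$, and regret is measured up to a system-dependent constant that is independent of the horizon. The answer is $2^{\Theta(n)}$ for each fixed $K\ge1000$, and it becomes polynomial exactly when $K=\Omega(\sqrt n)$. In between, we determine its logarithm up to a factor $O(\log K)$ (Theorem 4).

For the lower bound we construct a stable system on which the advice is offline optimal and violates the threshold only once in a very long period. Avoiding that one violation forces a constant loss throughout the period. The example also shows that the overshoot of order $\Delta$ in (1) is necessary if the regret bound in (1) and the input limit are to be kept (Corollary 7).

For the upper bound we replace DRC by a parameterization through LQR innovations. We also replace the single confidence parameter by separate decisions at every time scale. Finally, we show that time invariance is essential (Theorem 11).

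**Related Work.** Our results connect learning-augmented control with harmonic analysis and the theory of power sums.

*Combining controllers.* The closest work is Shen et al. (2024), which builds on Li et al. (2022). Xu (2026) reduces online control to tracking the simulated trajectories of benchmark policies, and proves that the reduction is tight up to a system-dependent factor. Like that work, we use differences of trajectories on the reachable subspace.

Bounding the deviation from a nominal controller by that controller's constraint violation is the aim of anti-windup design (Teel and Kapoor (1997)). Falling back on the last feasible plan is standard for predictive safety filters (Wabersich and Zeilinger (2018)). We know of no earlier guarantee for our problem whose multiplicative constants depend only on $n$, and of no earlier lower bound on those constants.

*Decompositions and filters.* Our algorithm splits a trajectory into a bounded trajectory and one of small $\ell_1$ norm. This is a causal Calderón–Zygmund decomposition within a subspace, related to $K$-closedness in interpolation theory (Pisier (1992)). Nazarov et al. (2010) give a noncausal decomposition for $n$ pure frequencies, with a sharp loss of $\sqrt n$. Our filters are one-sided reproducing filters, which Ostrovskii (2024) studies under other norms.

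*Power sums.* The frequency sets in our lower bound are known. We use the probabilistic construction of Erdős and Rényi (1957), and the construction that Andersson (2008) obtained from an estimate of Katz (1989). Raising an exponential sum to a power, as in our filter construction, is also a known device (Montgomery (1994); Barvinok (2002); Alon (2009)). Our contribution is to show, in both directions, that these questions govern the control problem.

## 2. Problem Formulation and Preliminaries

### 2.1. Problem Formulation

We consider

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,\tag{2}$$

with $A$ and $B$ known. Vector norms are Euclidean and matrix norms are operator norms.

Two causal controllers are given. When run from the same $x_0$ under the same disturbances, they produce $(x_t^{\rm ml},u_t^{\rm ml})$ and $(x_t^{\rm mb},u_t^{\rm mb})$. Past disturbances can be recovered from (2), so both pairs are available at time $t$. A DRC controller is one whose input is a function of recent *natural states*, which are the states of (2) under zero input.

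The following is Assumption 6 of Shen et al. (2024).

**Assumption 1** *For all $t$, we have $\|x_t^{\rm mb}\|\le R_{\rm mb}$ and $\|u_t^{\rm ml}\|,\|u_t^{\rm mb}\|\le U$.*

Fix a threshold $R>R_{\rm mb}$. The cost is $\sum_{t=0}^T(b_t(x_t)+c_t(u_t))$, and regret is the cost minus the offline optimal cost. The functions $b_t,c_t$ are convex, differentiable and uniformly Lipschitz. We choose the unit of cost so that $b_t$ is $(1/R)$-Lipschitz and $c_t$ is $(1/U)$-Lipschitz.

We measure the advice's violation by its *excess*

$$E_t=\big(\|x_t^{\rm ml}\|/R-1\big)_+ .$$

The stability violation in (1) is $\mathrm{SV}_t=(\|x_t^{\rm ml}\|-R)/(\|x_t^{\rm ml}\|-R_{\rm mb})$ when $E_t>0$, and zero otherwise. For stable $A$ we have $\|x_t^{\rm ml}-x_t^{\rm mb}\|\le2\Delta$, so $RE_t\le2\Delta\,\mathrm{SV}_t$. A regret bound in terms of $E_t$ therefore gives one of the form (1). Our hard instances work for both measures.

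**Definition 2** *A **combiner** is a causal algorithm that chooses $u_t$, knowing $A,B,R_{\rm mb},R,U$. It is **$K$-safe** if $\|x_t\|\le KR$ and $\|u_t\|\le KU$ for all $t$, whenever Assumption 1 holds. It has **regret coefficient** $\Gamma$ if, whenever Assumption 1 holds, for all costs as above and all $T$,*

$$\mathsf{Regret}\le\mathsf{Regret}(\mathrm{ml})+\Gamma\sum_{t=0}^TE_t+\beta .\tag{3}$$

*The constant $\beta$ may depend on the combiner and on $A,B,R_{\rm mb},R,U$, but on nothing else.*

*Let $\Gamma^*(n,K)$ be the infimum of those $\Gamma$ for which every system with at most $n$ states, with any $R_{\rm mb},R,U$, has a $K$-safe combiner with regret coefficient $\Gamma$.*

The constant $\beta$ plays the same role as the additive constant in a competitive ratio. Note that $\Gamma^*(n,K)$ is nonincreasing in $K$.

### 2.2. Innovation parameterization

The disturbances cancel in the difference between the two controllers. Put $\bar B=(U/R)B$. A *trajectory* is a sequence $(y_t,v_t)$ with $y_0=0$ and $y_{t+1}=Ay_t+\bar Bv_t$. All sequences are taken to vanish at negative times. The advice defines the trajectory

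$$d_t=\Big(\frac{x_t^{\rm ml}-x_t^{\rm mb}}{4R},\ \frac{u_t^{\rm ml}-u_t^{\rm mb}}{4U}\Big),\qquad\text{which satisfies}\quad\|d_t\|\le1+E_t/4 .\tag{4}$$

A combiner can realize any causally chosen trajectory $g_t=(y_t',v_t')$ by applying $u_t=u_t^{\rm mb}+4Uv_t'$. Its state is then $x_t=x_t^{\rm mb}+4Ry_t'$. The task is to keep $g$ bounded and close to $d$.

We identify a filter $X(z)=\sum_{s\ge0}X_sz^s$ with the map $(Xh)_t=\sum_sX_sh_{t-s}$, and we set $\nu=2n+1$. The next lemma combines standard LQR theory (Anderson and Moore (2007)) with the peak gain bound of Boyd and Doyle (1987).

**Lemma 3** *For every $(A,\bar B)$ there is a matrix filter $N$ with the following properties.*

*(a) The map $h\mapsto Nh$ is a bijection from $\mathbb R^m$-valued sequences to trajectories, and $h_t$ is a fixed linear function of $(Nh)_t$.*

*(b) We have $\sum_s\|N_s\|\le\nu$. For bounded $h$, we have $h_t=\sum_{s\ge0}N_s^\top(Nh)_{t+s}$.*

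*(c) There is a real polynomial $\Phi$ of degree at most $n$, with no zeros in $|z|\le1$, such that $\Phi N$ is a matrix polynomial of degree at most $n$.*

We write $d=Nf$ and call $f$ the *innovation* of the advice. It is the normalized deviation of the input in $d$ from LQR feedback. A *continuation at time $t$* is any sequence $h$ with $h_s=f_s$ for all $s\le t$.

## 3. Main Results

Our main result is the following tradeoff. All proofs are in the appendices.

**Theorem 4** *There are absolute constants $c,C>0$ such that:*

*(a) If $1\le K\le\sqrt n/80$, then $\log\Gamma^*(n,K)\ge c\max\{n/K^2,\ (\sqrt n/K)\log n\}$.*

*(b) If $1000\le K\le\sqrt n$, then $\log\Gamma^*(n,K)\le C(n/K^2)\log K$.*

*In particular, $\Gamma^*(n,K)=2^{\Theta(n)}$ for each fixed $K\ge1000$. For any sequence $K_n\ge1$, we have $\Gamma^*(n,K_n)\le n^{O(1)}$ for all large $n$ if and only if $K_n=\Omega(\sqrt n)$.*

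Section 3.1 gives the instance behind (a). Section 3.2 describes the algorithm behind (b), and Section 3.3 states its guarantees.

### 3.1. A hard instance

The instance is a bank of lightly damped oscillators whose phases align only once per period.

**Definition 5** *Integers $a_1,\dots,a_q$ are **$(1/M)$-biased modulo $P$** if $\big|\frac1q\sum_i\cos(2\pi a_it/P)\big|\le1/M$ for every integer $t$ not divisible by $P$.*

**Theorem 6** *Let $K\ge1$ and $P\ge2$, and suppose that some $q$ integers are $(1/(10K))$-biased modulo $P$. Then there is a stable LTI instance with $2q$ states, bounded disturbances and two Lipschitz DRC controllers that satisfies Assumption 1 with $R_{\rm mb}=1$ and $U=2$. It has $R=2$, $\Delta=20K$, and*

$$\mathsf{Regret}(\mathrm{ml})=0,\qquad\sum_{t\le T}\mathrm{SV}_t\le\frac TP,\qquad\sum_{t\le T}E_t\le\frac{5KT}P .$$

*Every input sequence that keeps $\|x_t\|\le KR$ and $\|u_t\|\le KU$ has regret at least $T/40-O(1)$, where the constant depends only on $K$ and $P$. Hence $\Gamma^*(2q,K)\ge P/(200K)$.*

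The theorem covers every input sequence, so neither randomization nor knowledge of the future helps. The restriction on inputs can be dropped by doubling the dimension and changing the constants (Appendix A.2).

For fixed $K$ the period $P$ can be arbitrarily large: take $q=P$ and $a_i=i$. Choosing $K=\Delta/20$ and $P>40\Gamma$ gives the following.

**Corollary 7** *For every $\Delta\ge20$ and every $\Gamma>0$, there is a stable LTI instance with that value of $\Delta$ and with $R=U=2$ on which no input sequence satisfies all of*

$$\|u_t\|\le U,\qquad\|x_t\|\le\Delta/10,\qquad\mathsf{Regret}\le\mathsf{Regret}(\mathrm{ml})+\Gamma\sum_{t\le T}\mathrm{SV}_t+o(T).$$

When the dimension is unrestricted, the state bound in (1) is therefore optimal up to an absolute constant, among algorithms that keep its regret bound and its input limit.

### 3.2. Proposed Algorithm

A single confidence parameter already gives constants that depend only on $n$, provided that it is applied to the innovation.

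**Proposition 8** *Let $\lambda_t=\min\{1,\nu/\|f_t\|\}$. For every system (2), the combiner that realizes $g=N(\lambda f)$ is $5\nu^2$-safe and has regret coefficient $2\nu^2$.*

To bring $K$ down from order $n^2$ to order $\sqrt n$ and below, we split the advice across time scales. Fix an integer $1\le k\le n$ and put

$$\mu=\binom{n+k-1}{k},\qquad H=\mu^3,\qquad\kappa=(6\sqrt\mu)^{1/k}.$$

**Lemma 9** *For every integer $\ell\ge1$ there is a real polynomial $\Theta(z)=\sum_{\ell\le s<2H\ell}\theta_sz^s$ such that*

$$\Phi\text{ divides }1-\Theta,\qquad\sum_s|\theta_s|\le\kappa,\qquad\max_s|\theta_s|\le\kappa H/\ell .$$

*Levels.* Let $\sigma=36H\nu^2$, and for $j\ge0$ let $\ell_j=\sigma^j$ and $\Lambda_j=\sigma^{j+2}$. Let $\Theta_0=1$. For $j\ge1$, let $\Theta_j$ be given by Lemma 9 with $\ell=\ell_j$. Set

$$D_j=\Theta_j-\Theta_{j+1}.$$

Then $\sum_jD_jd=d$, and at each time this sum is finite. Each $D_j$ is divisible by $\Phi$, so $ND_j$ has a finite impulse response however slow the system is.

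*Packets.* A *packet* is a pair $Q=(j,i)$ with level $j\ge0$ and position $i\in\mathbb Z$. Its weight, span and window are

$$\chi_Q(t)=\big(1-|t/\Lambda_j-i|\big)_+,\qquad J_Q=[(i-1)\Lambda_j,(i+2)\Lambda_j),\qquad I_Q=[(i-2)\Lambda_j,(i+2)\Lambda_j).$$

Intervals consist of integers. The weights at each level sum to one. For a sequence $h$, define

$$\varepsilon_t(h)=(\|(Nh)_t\|-1)_+,\qquad\eta_t(h)=\varepsilon_t(h)+(\|h_t\|/\nu-1)_+ .$$

Call $h$ *admissible* for $Q$ if $\sum_{t\in I_Q}\eta_t(h)\le\ell_j/H$. The packet $Q$ *fails* at time $t\in J_Q$ if no continuation at time $t$ is admissible for it. Testing this is a finite-dimensional convex feasibility problem.

---

**Algorithm 1: Multiscale Combiner**

**Data:** $A,B,R,U,k$ and the two controllers. Each packet uses $h^Q=f$ until it is stopped.

**For** $t\ge0$:

1. Observe $x_t$, simulate both controllers, and compute $d_t$ and $f_t$.
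2. Working from higher levels to lower ones, stop each unstopped packet $Q$ with $t\in J_Q$ for which
   - (a) $Q$ fails at $t$, or
   - (b) some stopped packet $Q'$ of higher level has $t\in J_{Q'}$.
3. For each newly stopped $Q$, fix $h^Q$ permanently. If $t$ is the first time in $J_Q$, set $h^Q=0$. Otherwise let $h^Q$ be an admissible continuation at time $t-1$.
4. Compute $f'_t=\sum_{Q=(j,i)}\big(D_j(\chi_Qh^Q)\big)_t$ and $g_t=(y'_t,v'_t)=(Nf')_t$.
5. Apply $u_t=u_t^{\rm mb}+4Uv'_t$.

---

The algorithm is well defined. Continuing $f$ by zeros gives a sequence with $\sum_t\eta_t<\infty$, which is admissible at all sufficiently high levels. So only finitely many packets have failed or been stopped by any given time, and step 2 starts from the highest of them.

In step 3 the continuation exists because $Q$ did not fail at $t-1$. No packet fails at a negative time, since the zero sequence is admissible. Step 3 never changes past values of $\chi_Qh^Q$, so the algorithm is causal.

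A violation stops only packets whose length is at most a fixed multiple of its total size. Longer packets keep following the advice, and their filters spread the violation too thinly to matter.

### 3.3. Stability and Regret Guarantees

**Theorem 10** *For every system (2) and every $1\le k\le n$, Algorithm 1 is $70\kappa$-safe and has regret coefficient $10^8\kappa n^4\mu^9$. If the sum in (3) is taken over all $t\ge0$, then (3) holds with $\beta=0$. If Assumption 1 holds and the advice never exceeds the threshold, then $u_t=u_t^{\rm ml}$ for all $t$.*

The parameter $k$ moves along the tradeoff. With $k=1$ the algorithm is $O(\sqrt n)$-safe with a polynomial coefficient. With $k=n$ it is $1000$-safe with coefficient $2^{O(n)}$.

In contrast to (1), neither multiplicative constant involves $C_A$, $\rho$, $\|B\|$ or $U$, and $A$ may be unstable. In exchange, the inputs may exceed $U$ by the safety factor, and the finite-horizon bound contains $\beta$. On a particular system with small $\Delta$, the bounds (1) can be better.

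## 4. Beyond LTI

Shen et al. (2024) extend their guarantees to linear time-varying (LTV) systems $x_{t+1}=A_tx_t+B_tu_t+w_t$. Theorem 10 has no such extension.

**Theorem 11** *For every $K\ge1$ and $P\ge2$ there is a scalar $P$-periodic LTV instance, with $|A_{t-1}\cdots A_s|\le10K\rho^{t-s}$ for some $\rho<1$, that satisfies Assumption 1 and the regret and violation bounds of Theorem 6. Hence $K$-safe combiners for LTV systems admit no regret coefficient depending only on $n$ and $K$, even if $n=1$ and all the matrices are known in advance.*

A time-varying system can produce arbitrarily rare peaks with one state. A time-invariant system needs more states to make its peaks rarer, and Theorem 4 quantifies how many.

## 5. Concluding Remarks

For known LTI systems, the gain $\Delta$ in the guarantees of λ-CLEAC can be replaced by functions of the state dimension, up to an additive constant in the regret. A polynomial regret coefficient is possible exactly when the safety factor is at least of order $\sqrt n$.

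Between the two ends of the tradeoff, a factor of at most $O(\log K)$ remains in the exponent. A gap of the same form is familiar for small-bias sets (Alon (2009)). We have not optimized the constant $1000$ or the degree of the polynomial. Algorithm 1 solves convex programs over long windows, and it is open whether a rule as simple as Proposition 8 can reach $K=O(\sqrt n)$.

## Appendix A. Proofs for LTI Systems

### A.1. Proof of Lemma 3

Trajectories start at zero, so their states lie in the reachable subspace. Restrict $(A,\bar B)$ to that subspace, using an orthonormal basis. The restricted pair is controllable and has at most $n$ states.

Let $\Pi$ be the stabilizing solution of the discrete Riccati equation with identity weights. Put

$$G=I+\bar B^\top\Pi\bar B,\qquad F=-G^{-1}\bar B^\top\Pi A,\qquad A_F=A+\bar BF .$$

Then $A_F$ has spectral radius less than one. Along any trajectory, the sequence $h_t=G^{1/2}(v_t-Fy_t)$ satisfies

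$$\|y_t\|^2+\|v_t\|^2+y_{t+1}^\top\Pi y_{t+1}=y_t^\top\Pi y_t+\|h_t\|^2 .\tag{5}$$

Solving for the trajectory in terms of $h$ gives (a), with

$$N_0=\begin{pmatrix}0\\G^{-1/2}\end{pmatrix},\qquad N_s=\begin{pmatrix}I\\F\end{pmatrix}A_F^{s-1}\bar BG^{-1/2}\quad(s\ge1).$$

Part (c) follows from the adjugate formula, with $\Phi(z)=\det(I-zA_F)$.

For (b), sum (5) over $t$ for a finitely supported $h$. This shows that $N$ is an isometry on $\ell_2$. Hence $\sum_sN_s^\top N_{s+r}$ equals $I$ for $r=0$ and vanishes for every other integer $r$. The inversion formula for bounded $h$ follows by absolute convergence.

The block Hankel matrix $(N_{i+j+1})_{i,j\ge0}$ is a compression of this isometry, so its norm is at most one. It factors through the state space, so its rank is at most $n$. Its trace norm is therefore at most $n$.

The leading singular vectors of the blocks $(i,i)$ form two orthonormal families. Pairing the matrix with them gives $\sum_i\|N_{2i+1}\|\le n$. The blocks $(i,i+1)$ give $\sum_i\|N_{2i+2}\|\le n$ in the same way. Finally, $\|N_0\|\le1$. ∎

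### A.2. Proof of Theorem 6

*The system.* Let $M=10K$ and $\rho=1-1/(50KP)$. Let $\Omega$ be block diagonal, with planar rotations through the angles $2\pi a_i/P$ as its blocks. Put

$$\bar v=q^{-1/2}(1,0,\dots,1,0)^\top,\qquad S=I+(M-1)\bar v\bar v^\top,\qquad S_t=S\Omega^t,\qquad p_t=S_t\bar v .$$

Then $\|p_t\|^2=1+(M^2-1)(\bar v^\top\Omega^t\bar v)^2$, and $\bar v^\top\Omega^t\bar v$ is the average in Definition 5. Therefore

$$\|S_t\|\le M,\qquad\|S_t^{-1}\|\le1,\qquad\|p_t\|=M\text{ if }P\mid t,\qquad\|p_t\|\le\sqrt2\text{ otherwise}.\tag{6}$$

Set

$$A=\rho S_{t+1}S_t^{-1}=\rho S\Omega S^{-1},\qquad B=(1-\rho)I,\qquad x_0=p_0/M,\qquad w_t=(1-\rho)p_{t+1}/M .$$

We have $\|A^t\|\le M\rho^t$, so $\Delta=2M=20K$. Since $Ap_t=\rho p_{t+1}$, the natural state at time $t$ is $p_t/M$.

*The controllers.* The model-based controller applies zero, so $\|x_t^{\rm mb}\|\le1$. The advice multiplies the current natural state by $MS\Omega S^{-1}$ and projects the result onto the ball of radius $2$. Thus $u_t^{\rm ml}=\gamma_tp_{t+1}$, where $\gamma_t\in[0,1]$, and $\gamma_t=1$ unless $P\mid t+1$. It follows that

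$$x_t^{\rm ml}=(\alpha_t+1/M)p_t,\qquad\alpha_0=0,\qquad\alpha_{t+1}=\rho\alpha_t+(1-\rho)\gamma_t .$$

We have $0\le\alpha_t\le1$ and

$$1-\alpha_t\le\rho^t+\frac{1-\rho}{1-\rho^P}\le\rho^t+\frac1{1+\rho}.$$

Since $\rho\ge0.99$, there is a time $t_0$, depending only on $\rho$, such that $\alpha_t\ge2/5$ for all $t\ge t_0$.

If $P\nmid t$, then $\|x_t^{\rm ml}\|\le1.1\sqrt2<R$. Also $\|x_0\|=1$. So violations occur only at positive multiples of $P$. At those times $\mathrm{SV}_t\le1$ and $E_t\le(M+1)/2-1\le5K$. This proves both violation bounds.

*The loss.* Consider any inputs with $\|x_t\|\le2K$ and $\|u_t\|\le2K$. Put $\xi_t=S_t^{-1}(x_t^{\rm ml}-x_t)$. Then

$$\xi_{t+1}=\rho\xi_t+(1-\rho)S_{t+1}^{-1}(u_t^{\rm ml}-u_t),\qquad\|u_t^{\rm ml}-u_t\|\le4K .$$

Let $t\ge t_0$ be a multiple of $P$. Then $\|x_t^{\rm ml}-x_t\|\ge2M/5-2K=M/5$, so $\|\xi_t\|\ge1/5$ by (6). For $0\le s<P$ we obtain

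$$\|x_{t+s}^{\rm ml}-x_{t+s}\|\ge\|\xi_{t+s}\|\ge\frac{\rho^P}5-4KP(1-\rho)\ge\frac15-\frac{4K+1/5}{50K}\ge\frac1{10}.$$

Take $c_t=0$ and

$$b_t(x)=\frac12\Big(\sqrt{\|x-x_t^{\rm ml}\|^2+1/400}-\frac1{20}\Big).$$

These costs are smooth, convex, nonnegative and $(1/R)$-Lipschitz. The advice pays zero, so it is offline optimal. The inputs under consideration pay at least $1/40$ at every time $t\ge t_0+P$. Dividing (3) by $T$ and letting $T\to\infty$ gives $\Gamma\ge P/(200K)$. ∎

*Unrestricted inputs.* Add an actuator state $a_t\in\mathbb R^{2q}$, with $a_0=0$ and

$$x_{t+1}=Ax_t+(1-\rho)a_t+w_t,\qquad a_{t+1}=u_t .$$

Take $R=3$, $M=15K$, $1-\rho=1/(60KP)$ and $(1/M)$-biased frequencies. Let the advice apply the projection of $p_{t+2}$ onto the ball of radius $2$. The violation bounds are unchanged.

The state bound alone now forces $\|a_t^{\rm ml}-a_t\|\le5K$. At a late multiple of $P$, the two trajectories are still at distance at least $2M/5-3K=M/5$ in the $x$ coordinates. The computation above then gives distance at least $1/10$ at all late times. With the factor $1/3$ in place of $1/2$ in $b_t$, the regret is at least $T/60-O(1)$.

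### A.3. Proof of Lemma 9

*Step 1: a bound for exponential sums.* Let $r=1+1/\mu$ and

$$p(z)=(1-z)\sum_{s=0}^{\mu^2-1}(z/r^2)^s=\frac{1-z}{1-z/r^2}\Big(1-(z/r^2)^{\mu^2}\Big).$$

This polynomial has degree $\mu^2$, with $p(0)=1$ and $p(1)=0$. On $|z|=r$ we have $|r^2-z|=r|1-z|$, so the fraction has modulus $r$. By Bernoulli's inequality, the last factor has modulus at most $1+1/(1+\mu)\le r$. Hence $|p|\le r^2$ on $|z|\le r$.

Given $\omega_1,\dots,\omega_\mu$ of modulus at least one, put $Z(z)=\prod_ip(z/\omega_i)=\sum_{s=0}^HZ_sz^s$. Then $Z_0=1$, each $Z(\omega_i)$ is zero, and $|Z|\le r^{2\mu}\le e^2$ on $|z|=r$. Parseval's identity and the Cauchy–Schwarz inequality give

$$\sum_{s\ge1}|Z_s|\le e^2(r^2-1)^{-1/2}\le6\sqrt\mu .$$

Every sum $\psi(s)=\sum_ic_i\omega_i^s$ satisfies $\sum_sZ_s\psi(s)=0$. Therefore

$$|\psi(0)|\le6\sqrt\mu\max_{1\le s\le H}|\psi(s)|.\tag{7}$$

*Step 2: taking powers.* Let $\zeta_1,\dots,\zeta_n$ have modulus at least one, and let $\varphi(s)=\sum_ic_i\zeta_i^s$. Then $\varphi^k$ is a sum of $\mu$ exponentials whose bases have modulus at least one. Applying (7) to it gives

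$$|\varphi(0)|\le\kappa\max_{1\le s\le H}|\varphi(s)|.$$

So $(\varphi(1),\dots,\varphi(H))\mapsto\varphi(0)$ is a well-defined functional of norm at most $\kappa$ on a subspace of $\ell_\infty^H$. By the Hahn–Banach theorem, there is a polynomial $\theta(z)=\sum_{s=1}^H\theta_sz^s$ with $\sum_s|\theta_s|\le\kappa$ and $\theta(\zeta_i)=1$ for all $i$.

If the $\zeta_i$ are distinct, then $\prod_i(z-\zeta_i)$ divides $1-\theta$. If they are not, perturb them outward to distinct points and pass to a convergent subsequence of the coefficient vectors. Divisibility holds in the limit, because the remainder on division by a monic polynomial of degree $n$ is continuous in both polynomials.

*Step 3: spreading.* Let the $\zeta_i$ be the zeros of $\Phi$ with multiplicity, padded with ones to a list of length $n$. For each integer $a\in[\ell,2\ell)$, let $\theta^{(a)}$ be the polynomial from Step 2 for the points $\zeta_i^a$. Then $1-\theta^{(a)}(z^a)$ is divisible by $\prod_i(z^a-\zeta_i^a)$, and hence by $\Phi$. Put

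$$\Theta(z)=\frac1\ell\sum_{a=\ell}^{2\ell-1}\theta^{(a)}(z^a).$$

Its exponents lie in $[\ell,2H\ell)$, and its coefficients have absolute sum at most $\kappa$. Each exponent has at most $H$ representations as $as$ with $1\le s\le H$, so each coefficient has modulus at most $\kappa H/\ell$. Since $\Phi$ is real, taking real parts of the coefficients preserves all the required properties. ∎

### A.4. From trajectories to combiners, and proof of Proposition 8

For bounded $h$, Lemma 3(b) gives $\|h_t\|\le\nu+\sum_s\|N_s\|\varepsilon_{t+s}(h)$. Summing over $t$ yields

$$\sum_t(\|h_t\|/\nu-1)_+\le\sum_t\varepsilon_t(h),\qquad\text{and so}\qquad\sum_t\eta_t(h)\le2\sum_t\varepsilon_t(h).\tag{8}$$

**Lemma 12** *Suppose that a causal rule produces a trajectory $g$ with $\|g_t\|\le K_0$ for all $t$. Suppose also that, for some $\Gamma_0\ge K_0+2$, every $T$, and every bounded continuation $h$ at time $T$,*

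$$\sum_{t\le T}\|d_t-g_t\|\le\Gamma_0\sum_{t\ge0}\varepsilon_t(h).\tag{9}$$

*Then the combiner that realizes $g$ is $(1+4K_0)$-safe and has regret coefficient $3\Gamma_0/2$. It also satisfies the last two assertions of Theorem 10.*

**Proof.** Safety follows from $x_t=x_t^{\rm mb}+4Ry'_t$ and $u_t=u_t^{\rm mb}+4Uv'_t$.

At time $t$, the combiner's cost exceeds the advice's cost by at most $4\sqrt2\,\|d_t-g_t\|\le6\|d_t-g_t\|$. By (4), $\varepsilon_t(f)\le E_t/4$.

If $\sum_{t\ge0}E_t<\infty$, then $d$ is bounded, and so is $f$ by Lemma 3(a). Taking $h=f$ in (9) proves the last two assertions of Theorem 10. If the sum is infinite, they are vacuous.

For a finite horizon, let $T'$ be the last time in $[0,T]$ with $\|d_{T'}\|\le2$. It exists because $\|d_0\|\le1/2$. Let $h$ equal $f$ up to time $T'$ and zero afterwards. Then

$$\sum_{t>T'}\varepsilon_t(h)\le\beta_0:=2\,\big\|[A\ \ \bar B]\big\|\sum_{s\ge0}\Big\|\begin{pmatrix}I\\F\end{pmatrix}A_F^s\Big\|<\infty .$$

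For $T'<t\le T$ we have $\varepsilon_t(f)>1$, so $\|d_t-g_t\|\le1+\varepsilon_t(f)+K_0\le\Gamma_0\varepsilon_t(f)$. Adding these terms to (9) at time $T'$ gives

$$\sum_{t\le T}\|d_t-g_t\|\le\Gamma_0\Big(\beta_0+\frac14\sum_{t\le T}E_t\Big).$$

This proves (3) with $\beta=6\Gamma_0\beta_0$. ∎

**Proof of Proposition 8.** We have $\|\lambda_tf_t\|\le\nu$, so $\|g_t\|\le\nu^2$. By Lemma 3(b) and (8), every bounded continuation $h$ at time $T$ satisfies

$$\sum_{t\le T}\|d_t-g_t\|\le\nu\sum_{t\le T}(\|f_t\|-\nu)_+\le\nu^2\sum_t\varepsilon_t(h).$$

Apply Lemma 12 with $K_0=\nu^2$ and $\Gamma_0=\nu^2+2$, and use $\nu\ge3$. ∎

### A.5. Proof of Theorem 10

Let $W_j=ND_j$, and for $Q=(j,i)$ write $o_Q(h)=W_j(\chi_Qh)$. Scalar filters commute with $N$, so

$$g=\sum_Qo_Q(h^Q),\qquad\sum_{Q\text{ of level }j}o_Q(f)=D_jd .$$

Since $\Phi$ divides $D_j$ and $n\le H$, Lemma 3(c) shows that $W_j$ is a polynomial with

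$$\deg W_j\le2H\ell_{j+1}+n\le3H\ell_{j+1}=\Lambda_j/(12\nu^2).\tag{10}$$

Hence $o_Q(h)$ is supported in $J_Q$.

Put $\delta_0=0$ and $\delta_j=\ell_j$ for $j\ge1$. The filters $\Theta_j,D_j,W_j$ have no terms of degree below $\delta_j$. Let $\tau_Q$ be the time at which $Q$ is stopped, or $\infty$ if it never is. The sequences $\chi_Qh^Q$ and $\chi_Qf$ agree before $\tau_Q$. Therefore

$$o_Q(h^Q)_t=o_Q(f)_t\quad\text{unless}\quad t\in J_Q\text{ and }\tau_Q\le t-\delta_j .\tag{11}$$

In the exceptional case we say that $Q$ is *altered* at $t$.

Every $h^Q$ is admissible for $Q$. For stopped packets this holds by construction. A packet that is never stopped does not fail at the last time of $J_Q$, which is also the last time of $I_Q$. Since $\eta_t$ is causal, $f$ itself is then admissible.

**Lemma 13** *If $h$ is admissible for $Q=(j,i)$ and $t\in J_Q$, then*

$$\|(\Theta_jNh)_t\|\le2\kappa,\qquad\|o_Q(h)_t\|\le4\kappa\chi_Q(t)+\kappa/3 .$$

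**Proof.** Let $X$ be a filter of degree at most $\Lambda_j$ with $\sum_s\|X_s\|\le a$ and $\max_s\|X_s\|\le aH/\ell_j$. Since $[t-\Lambda_j,t]\subseteq I_Q$, admissibility gives

$$\sum_s\|X_s\|\big(1+\eta_{t-s}(h)\big)\le2a .\tag{12}$$

By Lemmas 3 and 9, this applies to $\Theta_j$ with $a=\kappa$, to $D_j$ with $a=2\kappa$, and to $W_j$ with $a=2\kappa\nu$. We also have $\|(Nh)_s\|\le1+\eta_s(h)$ and $\|h_s\|\le\nu(1+\eta_s(h))$. The first claim follows.

For the second claim, write

$$o_Q(h)_t=\chi_Q(t)(D_jNh)_t+\sum_sW_{j,s}\big(\chi_Q(t-s)-\chi_Q(t)\big)h_{t-s}.$$

By (12), the first term has norm at most $4\kappa\chi_Q(t)$. The weight $\chi_Q$ is $(1/\Lambda_j)$-Lipschitz, so (10) and (12) bound the second term by $(12\nu^2)^{-1}\cdot\nu\cdot4\kappa\nu=\kappa/3$. ∎

*The bound $\|g_t\|\le17\kappa$.* Fix $t\ge0$. Let $j^*$ be the highest level of a packet altered at $t$, with $j^*=-1$ if there is none. We split the levels into three groups.

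**Levels above $j^*$.** Put $j=j^*+1$. By (11), these levels contribute

$$\sum_{j'\ge j}(D_{j'}d)_t=(\Theta_jd)_t .$$

Choose $Q=(j,i)$ with $i\Lambda_j\le t<(i+1)\Lambda_j$. Both $t$ and $t-\delta_j$ lie in $J_Q$. Since $Q$ is not altered at $t$, it did not fail at $t-\delta_j$. Let $h$ be an admissible continuation at that time. The value $(\Theta_jd)_t$ depends on $f$ only up to time $t-\delta_j$, so it equals $(\Theta_jNh)_t$. By Lemma 13, its norm is at most $2\kappa$.

**Levels $j^*-2$, $j^*-1$ and $j^*$, where they exist.** At each level, three spans contain $t$, and the corresponding weights sum to one. By Lemma 13, each of these levels contributes at most $5\kappa$.

**Levels $j\le j^*-3$.** Let $Q^*$ be a packet of level $j^*$ that is altered at $t$. Let $Q$ have level $j$, with $t\in J_Q$. The first time $t_1$ of $J_Q$ satisfies

$$t\ge t_1>t-3\Lambda_j\ge t-3\ell_{j^*-1}\ge t-\ell_{j^*}\ge\tau_{Q^*}.$$

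Thus $t_1\in J_{Q^*}$, and $Q^*$ is already stopped at time $t_1$. By rule (b), $Q$ is stopped at $t_1$, so $h^Q=0$. These levels contribute nothing.

Adding the three groups gives $\|g_t\|\le2\kappa+15\kappa=17\kappa$.

*The bound (9).* Fix $T$ and a bounded continuation $h$ at time $T$. Let $\mathcal B=\{0\le t\le T:g_t\ne d_t\}$.

By (11), each $t\in\mathcal B$ lies in the span of a packet stopped by time $T$. Tracing rule (b) upward from this packet gives a finite chain of packets. Their levels strictly increase, and consecutive spans intersect. The chain ends at a packet $Q=(j,i)$ that failed at or before time $T$.

The earlier spans in the chain have total length at most $3\sum_{j'<j}\Lambda_{j'}\le\Lambda_j$. So $t$ lies in

$$\hat I_Q=[(i-2)\Lambda_j,(i+3)\Lambda_j)\supseteq I_Q .$$

The sequence $h$ is also a continuation at the time when $Q$ failed, so it is not admissible for $Q$. Hence

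$$|\hat I_Q|=5\sigma^2\ell_j<5H\sigma^2\sum_{s\in\hat I_Q}\eta_s(h).$$

Finitely many such intervals cover $\mathcal B$. In a minimal subcover, no point belongs to more than two of them. With (8), this gives

$$|\mathcal B|\le10H\sigma^2\sum_s\eta_s(h)\le20H\sigma^2\sum_s\varepsilon_s(h).$$

For $t\in\mathcal B$ we have $\|d_t-g_t\|\le18\kappa+\varepsilon_t(h)$. So (9) holds with $\Gamma_0=361\kappa H\sigma^2$.

Now apply Lemma 12 with $K_0=17\kappa$. The safety factor is $1+68\kappa\le70\kappa$. Since $\sigma=36H\nu^2$, $\nu\le3n$ and $H=\mu^3$, the regret coefficient is $3\Gamma_0/2\le10^8\kappa n^4\mu^9$. ∎

### A.6. Proof of Theorem 4

**(a)** Put $X=n/K^2\ge6400$. We apply Theorem 6 to two families of frequencies.

First let $q=\lfloor n/2\rfloor$ and $P=\lceil\frac12\exp(q/(200K^2))\rceil\ge2$. Choose $a_1,\dots,a_q$ independently and uniformly modulo $P$. When $P\nmid t$, each $\cos(2\pi a_it/P)$ has mean zero. By Hoeffding's inequality and a union bound, the family fails to be $(1/(10K))$-biased with probability at most

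$$2(P-1)\exp\big(-q/(200K^2)\big)<1 .$$

Since $q\ge2n/5$ and $400K\le n$, Theorem 6 gives

$$\log\Gamma^*(n,K)\ge X/500-\log n .\tag{13}$$

The second family comes from Theorem 1 of Katz (1989), in the form used by Andersson (2008):

> Let $q$ be prime, let $r\ge1$, and let $\omega$ generate $\mathbb F_{q^{r+1}}^\times$. Then every nontrivial character $\chi$ of this group satisfies $\big|\sum_{x\in\mathbb F_q}\chi(\omega+x)\big|\le r\sqrt q$.

It follows that the $q$ discrete logarithms $\log_\omega(\omega+x)$, for $x\in\mathbb F_q$, are $(r/\sqrt q)$-biased modulo $P=q^{r+1}-1$.

By Bertrand's postulate there is a prime $q\in[n/4,n/2]$. Take $r=\lfloor\sqrt X/20\rfloor$. Then $r/\sqrt q\le1/(10K)$ and $q\ge400K$. Theorem 6 gives $\Gamma^*(n,K)\ge q^{r+1}/(400K)\ge(n/4)^r$. Since $r\ge\sqrt X/40$ and $n/4\ge\sqrt n$,

$$\log\Gamma^*(n,K)\ge\frac{\sqrt X}{80}\log n\ge\log n .\tag{14}$$

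Adding (13) and (14) gives $\log\Gamma^*(n,K)\ge X/1000$. Together with (14), this proves (a) with $c=1/1000$.

**(b)** Take $k=\lceil10^6n/K^2\rceil$, which is at most $n$ because $K\ge1000$. Then

$$\mu\le(2en/k)^k\le K^{2k},\qquad70\kappa\le420\sqrt{2en/k}\le980\sqrt{n/k}\le K .$$

Since $n\le\mu$ and $\kappa\le6\sqrt\mu$, Theorem 10 gives

$$\Gamma^*(n,K)\le10^9\mu^{14}\le10^9K^{28k}.$$

For $K\le\sqrt n$ we have $k\le2\cdot10^6n/K^2$, which proves (b).

For fixed $K\ge1000$, parts (a) and (b) give $\log\Gamma^*(n,K)=\Theta(n)$. If $K_n\ge a\sqrt n$ for some $a\in(0,1]$ and all large $n$, then (b) and monotonicity in $K$ give $\Gamma^*(n,K_n)\le n^{C/a^2}$ for all large $n$. Otherwise $K_n/\sqrt n\to0$ along a subsequence. By (a), $\log\Gamma^*(n,K_n)/\log n\to\infty$ along that subsequence. ∎

## Appendix B. Proof of Theorem 11

Keep $M$ and $\rho$ from Appendix A.2. Let $S_t=p_t=M$ if $P\mid t$, and $S_t=p_t=1$ otherwise. Then (6) holds.

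Put $A_t=\rho S_{t+1}/S_t$ and $B_t=1-\rho$. Then $|A_{t-1}\cdots A_s|=\rho^{t-s}S_t/S_s\le M\rho^{t-s}$. Define $x_0$, $w_t$ and the costs as in Appendix A.2, and use the constant controllers $u_t^{\rm mb}=0$ and $u_t^{\rm ml}=1$.

We have $u_t^{\rm ml}=\gamma_tp_{t+1}$ with $\gamma_t=1/S_{t+1}\in[0,1]$, and $\gamma_t=1$ unless $P\mid t+1$. The violation and regret bounds in Appendix A.2 use only this property, the bounds (6), and the relation $A_tS_t=\rho S_{t+1}$. They therefore hold here unchanged.

So every $K$-safe combiner for this system has regret coefficient at least $P/(200K)$, and $P$ is arbitrary. ∎
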